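# Q-Learning for Optimal Stopping with a Constant Basis Function: Hitting Times, Upper and Lower Loss Bounds, and an Application to Moving-Window Derivatives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the stopping rule produced in the limit by the Q-learning algorithm of Tsitsiklis and Van Roy, for a stationary ergodic Markov process with discount factor $\alpha$ and horizon $H=1/(1-\alpha)$. Its expected loss is known to be at most the best approximation error times a coefficient of order $H$. We characterize this coefficient for each process, in the worst case over rewards and over bases that contain the constant function. It lies between $\Gamma$ and $8\Gamma\sqrt{\log(2H/\Gamma)}$, where $\Gamma$ is an explicit functional of hitting times. For reversible processes it is at most $17\Gamma$, while in general the logarithm is necessary. If the process has a finite correlation time $m$, the coefficient of a fixed basis is $O(\sqrt{mH})$ when its span contains the constants, and grows linearly in $H$ otherwise. For a moving window of $n\le H/2$ independent, identically and continuously distributed returns, every finite basis containing the constant has a coefficient of order $\sqrt{nH}$, and no other choice of weights improves the exponent of $H$. For random walks on a torus, the dependence on $H$ changes above dimension four.

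## 1 Introduction

Tsitsiklis and Van Roy (1997) proposed an algorithm that fits a linear combination of basis functions to the continuation value of an optimal stopping problem. Let $\epsilon$ be the smallest root-mean-square error that the basis allows. They proved that the limit of the algorithm has error at most $\epsilon/\sqrt{1-\alpha^2}$, and that its stopping rule loses at most

$$\frac{2\epsilon}{(1-\alpha)\sqrt{1-\alpha^2}}$$

in expected reward. In their case study, the coefficient of $\epsilon$ in this expression is about 177,000. Van Roy (2010) reduced its order from $H^{3/2}$ to $H$. To our knowledge, that is the best order available for this rule.

The case study has two features that neither bound uses. Its state is forgotten after one hundred days, far less than the horizon of about 2,500 days. Also, its first basis function is the constant. In policy evaluation, mixing and a constant basis function yield error bounds that survive as $\alpha\to1$ (Tsitsiklis and Van Roy, 2002). We ask what they yield for optimal stopping.

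The answer differs for the two guarantees. On any process with a nonatomic stationary distribution, the bound on the fitted function cannot be improved by more than a factor $\sqrt2$. The bound on the loss can be improved substantially. We show that the best coefficient is governed by how long the process can avoid a set, weighted by the square root of the odds of that set. This holds within a factor 17 for every reversible process, and within a necessary square-root-logarithmic factor for every process. All results concern the limit of the algorithm, with the initial state drawn from the stationary distribution.

Section 2 defines the coefficient, and Section 3 characterizes it. Section 4 treats processes with a finite correlation time. Section 5 gives bounds of matching order for the process in the case study, and Section 6 does so for random walks. The closing section relates the arguments to earlier work.

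## 2 The Loss Coefficient

Let $\{x_t\mid t\ge0\}$ be a Markov process in a Euclidean space, with transition operator $P$. The following assumption is in force throughout.

**Assumption 1** *The process is stationary and ergodic, its marginal distribution $\pi$ is not a point mass, and $\alpha\in(0,1)$.*

Inner products and norms are those of $L_2(\pi)$, and relations between functions hold almost everywhere. We write

$$\bar f=E[f(x_0)],\qquad \mathrm{Var}(f)=\|f-\bar f\|^2,\qquad \beta=1-\alpha=1/H,\qquad B=I-\alpha P.$$

Both $P$ and its adjoint $P^*$ are nonexpansive and preserve constants and nonnegativity. The process is *reversible* if $P=P^*$.

Given rewards $g,G\in L_2(\pi)$, a stopping time $\tau$ earns

$$E\Big[\sum_{t<\tau}\alpha^tg(x_t)+\alpha^\tau G(x_\tau)\Big],$$

where terms containing $\alpha^\tau$ vanish if $\tau=\infty$. For a measurable set $A$, let $\tau_A=\min\{t\ge0\mid x_t\in A\}$, and let $V(A)$ be the amount it earns.

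Let $S\subset L_2(\pi)$ be the span of finitely many basis functions, and let $\Pi$ be the orthogonal projection onto $S$. We use the following results of Tsitsiklis and Van Roy (1997).

- The operator $FQ=g+\alpha P\max\{G,Q\}$ is a contraction of modulus $\alpha$, with a fixed point $Q^*$.
- With $J^*=\max\{G,Q^*\}$ and $A^*=\{G\ge Q^*\}$, the time $\tau_{A^*}$ is optimal and earns $\overline{J^*}$.
- The contraction $\Pi F$ has a unique fixed point $u$. Under further moment, mixing and step size conditions, their algorithm converges to $u$ almost surely.

The *greedy rule* of a function $v$ stops on entering $\{G\ge v\}$. Put

$$\tilde A=\{G\ge u\},\qquad \ell=\overline{J^*}-V(\tilde A),\qquad \epsilon=\|Q^*-\Pi Q^*\|.$$

The *loss coefficient* $L(S)$ is the smallest number such that $\ell\le L(S)\epsilon$ for all $g,G\in L_2(\pi)$. We let

$$L^*=\sup\{L(S)\mid 1\in S\}.$$

Thus $L^*$ depends only on the process and the discount factor.

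## 3 A Characterization by Hitting Times

### 3.1 Definitions and Main Result

The discounted waiting time for a set $A$ is

$$W(A)=E\Big[\sum_{t<\tau_A}\alpha^t\Big].$$

Define

$$\Gamma=\sup_{0<\pi(A)<1}W(A)\sqrt{\frac{\pi(A)}{1-\pi(A)}}.$$

Since $1-\pi(A)\le W(A)\le H(1-\pi(A))$, we have $0<\Gamma\le H/2$. Every set, including those of measure zero or one, satisfies

$$\pi(A)W(A)^2\le\Gamma^2(1-\pi(A)).\tag{1}$$

**Theorem 1** *Under Assumption 1:*

*(a) We have $\Gamma\le L^*\le8\Gamma\sqrt{\log(2H/\Gamma)}$.*

*(b) If the process is reversible, then $\Gamma\le L^*\le17\Gamma$.*

*(c) There is a sequence of finite chains and discount factors for which $L^*/\Gamma\to\infty$ and $L^*\ge c\,\Gamma\sqrt{\log(2H/\Gamma)}$, where $c>0$ is an absolute constant.*

For the upper bounds, we express the loss through the Bellman residual of $u$, integrated against the density of the states visited before stopping. When $1\in S$, the residual has mean zero, so only the fluctuations of that density matter. We control them by applying (1) to its level sets.

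### 3.2 Preliminaries

We will use the quadratic form

$$\mathcal E(f)=\langle f,Bf\rangle=\beta\|f\|^2+\frac\alpha2E\big[(f(x_1)-f(x_0))^2\big].\tag{2}$$

For each set $A$, let $\mu_A$ be the unique solution in $L_2(\pi)$ of

$$\mu_A=1_{A^c}(1+\alpha P^*\mu_A).\tag{3}$$

The first lemma identifies $\mu_A$ as an occupation density.

**Lemma 1** *We have $0\le\mu_A\le H$ and $\bar\mu_A=W(A)$. For $f\in L_2(\pi)$,*

$$E\Big[\sum_{t<\tau_A}\alpha^tf(x_t)\Big]=\langle\mu_A,f\rangle,\qquad E[\alpha^{\tau_A}f(x_{\tau_A})]=\bar f-\langle\mu_A,Bf\rangle.\tag{4}$$

*For $c\ge0$, the function $\nu=(\mu_A-c)^+$ and the set $A_c=\{\mu_A\le c\}$ satisfy*

$$\mathcal E(\nu)\le\bar\nu\le W(A_c).\tag{5}$$

**Proof:** The Markov property gives $E[f(x_t);\tau_A>t]=\langle(1_{A^c}P^*)^t1_{A^c},f\rangle$. Summing with weights $\alpha^t$ produces the Neumann series for (3). This proves the first identity and the initial assertions. The second identity follows by telescoping $\alpha^tf(x_t)$.

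Since $A\subset A_c$ and $\mu_A\le c+\nu$, Equation (3) implies

$$\nu\le1_{A_c^c}(1+\alpha P^*\nu).$$

Taking the inner product with $\nu$ gives $\mathcal E(\nu)\le\bar\nu$. Iterating gives $\nu\le\mu_{A_c}$, and hence $\bar\nu\le W(A_c)$. **q.e.d.**

Next, define

$$J=\max\{G,u\},\qquad \delta=u-Q^*,\qquad e=J-J^*,\qquad k=\delta-e.$$

At each state, $e$ lies between $0$ and $\delta$, so $ek\ge0$. The residual

$$R=u-Fu=\delta-\alpha Pe=k+Be$$

is orthogonal to $S$.

**Lemma 2** *For every $S$,*

$$(\|R\|-\epsilon)^2+\|k\|^2+\|e\|^2-\|\alpha Pe\|^2\le\epsilon^2.\tag{6}$$

*Consequently, $\|R\|\le2\epsilon$, $\|k\|\le\epsilon$, and $\mathcal E(e)\le4\epsilon^2$.*

**Proof:** Orthogonality gives $\langle\delta,R\rangle=\langle\Pi Q^*-Q^*,R\rangle\le\epsilon\|R\|$. Since $\alpha Pe=\delta-R$,

$$\|\delta\|^2-\|\alpha Pe\|^2\le2\epsilon\|R\|-\|R\|^2.$$

Combining this with $\|\delta\|^2\ge\|k\|^2+\|e\|^2$ proves (6). The bounds on $R$ and $k$ follow because $P$ is nonexpansive. Finally, (6) yields

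$$2\mathcal E(e)=\|e\|^2-\|\alpha Pe\|^2+\|R-k\|^2\le2\epsilon\|R\|-2\langle R,k\rangle\le8\epsilon^2.$$

**q.e.d.**

We need two expressions for the loss, one for the examples and one for the upper bounds.

**Lemma 3** *For every set $A$,*

$$\overline{J^*}-V(A)=\langle\mu_A,J^*-Q^*\rangle+E[\alpha^{\tau_A}(J^*-G)(x_{\tau_A})].\tag{7}$$

*Furthermore,*

$$\ell=\langle\mu_{\tilde A},R\rangle-\bar e\le\langle\mu_{\tilde A}-\mu_{A^*},R\rangle.\tag{8}$$

**Proof:** For (7), apply (4) to $J^*$ and use $BJ^*=g+J^*-Q^*$.

Similarly, $BJ=g+R+J-u$. Since $J\ge G$ and $J\ge u$, applying (4) to $J$ gives

$$V(A)\le\bar J-\langle\mu_A,R\rangle.$$

Equality holds for $A=\tilde A$, because $J=G$ on that set and $J=u$ outside it. This proves the equality in (8). Taking $A=A^*$ gives $\bar e\ge\langle\mu_{A^*},R\rangle$. **q.e.d.**

Since $|\mu_{\tilde A}-\mu_{A^*}|\le H$, we recover $L(S)\le2H$ for every $S$, which is the order obtained by Van Roy (2010). The next two lemmas provide the improvement.

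**Lemma 4** *For every set $A$, $\mathrm{Var}(\mu_A)\le4\Gamma^2\log(2H/\Gamma)$.*

**Proof:** For $c\in[0,H]$, let $p(c)=\pi(A_c)$ and $\psi(c)=E[(\mu_A(x_0)-c)^+]$. The function $\psi$ is nonincreasing and Lipschitz, with $\psi(0)\le H$ and $\psi'=-(1-p)$ almost everywhere. By (1) and (5),

$$p\,\psi^2\le-\Gamma^2\psi'.\tag{9}$$

Apply the identity $((y-z)^+)^2=2\int1\{z\le c\}(y-c)^+dc$ to two independent copies of $\mu_A(x_0)$. This gives

$$\mathrm{Var}(\mu_A)=2\int_0^Hp(c)\psi(c)\,dc.$$

Where $\psi>\Gamma^2/H$, inequality (9) bounds the integrand by $-\Gamma^2\psi'/\psi$. That region contributes at most $2\Gamma^2\log(H/\Gamma)$ to the integral. The rest contributes at most $\Gamma^2$. The result follows from $1\le2\log2$. **q.e.d.**

For reversible processes, $\langle f,Bf'\rangle$ is an inner product. Let

$$\mathcal E_0(f)=\mathcal E(f-\bar f)=\mathcal E(f)-\beta\bar f^{\,2}.$$

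By (2), composing $f$ with a 1-Lipschitz function cannot increase $\mathcal E_0(f)$.

**Lemma 5** *Suppose that the process is reversible, and let $A$ be any set.*

*(a) If $f$ vanishes on $A$ and $\bar f>0$, then $1/W(A)\le\beta+\mathcal E_0(f)/\bar f^{\,2}$.*

*(b) We have $\mathcal E_0(\mu_A)\le2\Gamma^2$.*

*(c) With $c=\min\{H,2W(A)\}$, we have $\|(\mu_A-c)^+\|\le4\Gamma$.*

**Proof:** By (3), $B\mu_A=1$ outside $A$. Hence $\mathcal E(\mu_A)=W(A)$ and $\bar f=\langle f,B\mu_A\rangle$. The Cauchy–Schwarz inequality gives $\bar f^{\,2}\le W(A)\mathcal E(f)$, which is (a).

For (b), let $p=\pi(A)$. If $p$ is zero or one, then $\mu_A$ is constant. Otherwise, take $f=1_{A^c}$. We have

$$\tfrac12E[(f(x_1)-f(x_0))^2]\le\min\{p,1-p\}\le2p(1-p),$$

so $\mathcal E_0(f)\le2p(1-p)$. By (a),

$$\mathcal E_0(\mu_A)=W(A)^2\Big(\frac1{W(A)}-\beta\Big)\le\frac{2p\,W(A)^2}{1-p}\le2\Gamma^2.$$

For (c), Markov's inequality and $\mu_A\le H$ give $\pi(A_c)\ge1/2$. By (1) and (5), the function $\nu=(\mu_A-c)^+$ therefore satisfies $\mathcal E(\nu)\le\Gamma$.

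Fix $s>0$. The function $f=(s-\nu)^+$ vanishes on $D=\{\nu\ge s\}$, and it satisfies $\bar f\ge s/2$ and $\mathcal E_0(f)\le\Gamma$. From (1) and part (a),

$$\sqrt{\pi(\nu\ge s)}\le\min\{1,\Gamma/W(D)\}\le\beta\Gamma+\min\{1,4\Gamma^2/s^2\}.$$

Take norms in $L_2([0,H],2s\,ds)$. The left side has norm $\|\nu\|$. The two terms on the right have norms at most $\Gamma$ and $\sqrt8\,\Gamma$. **q.e.d.**

### 3.3 Proof of Theorem 1(a) and (b)

*The lower bound.* Fix a set $A$ with $p=\pi(A)\in(0,1)$, and fix $\eta>0$. Define

$$b=\frac{(1+\beta\eta)(1-p)}p,\qquad G=b1_A-\eta1_{A^c},\qquad g=BG-1_{A^c}.\tag{10}$$

Since $g+\alpha PG=G-1_{A^c}\le G$, we have $Q^*=G-1_{A^c}$ and $J^*=G$. The function

$$F0=Q^*+\alpha\eta P1_{A^c}\tag{11}$$

has mean $bp-(1+\eta-\alpha\eta)(1-p)=0$.

Let $S$ consist of the constants. Then $u=0$ and $\tilde A=A$, and (7) gives $\ell=W(A)$. On the other hand,

$$\epsilon^2\le\|Q^*\|^2=pb^2+(1-p)(1+\eta)^2\longrightarrow\frac{1-p}p\qquad(\eta\to0).\tag{12}$$

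Taking the supremum over $A$ proves $L^*\ge\Gamma$.

*The general upper bound.* If $1\in S$, then $\bar R=0$. By (8) and Lemmas 2 and 4,

$$\ell\le\Big(\sqrt{\mathrm{Var}(\mu_{\tilde A})}+\sqrt{\mathrm{Var}(\mu_{A^*})}\Big)\|R\|\le8\Gamma\sqrt{\log(2H/\Gamma)}\,\epsilon.$$

*The reversible case.* The condition $\bar R=0$ says that $\bar k=-\beta\bar e$. For any set $A$, write

$$\langle\mu_A,Be\rangle=\beta W(A)\bar e+\zeta_A,\qquad \zeta_A=\langle\mu_A-\bar\mu_A,B(e-\bar e)\rangle.$$

Lemmas 2 and 5(b) give $|\zeta_A|\le2\sqrt2\,\Gamma\epsilon\le3\Gamma\epsilon$.

We first bound $-\bar e$. On $D=\{k>0\}$ we have $e\ge0$. Hence (4) gives

$$0\le E[\alpha^{\tau_D}e(x_{\tau_D})]=\bar e+W(D)\bar k-\zeta_D.$$

Since $\bar k\le\sqrt{\pi(D)}\,\|k\|$, it follows from (1) that

$$-\bar e\le4\Gamma\epsilon.\tag{13}$$

Now let $A=\tilde A$, and let $c$ be as in Lemma 5(c). The density $\mu_A$ vanishes on $A$, and $k=J^*-Q^*\ge0$ outside $A$. Therefore

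$$\begin{aligned}
\langle\mu_A,k\rangle&\le\langle(\mu_A-c)^+,k\rangle+c\big(\bar k-\langle1_A,k\rangle\big)\\
&\le4\Gamma\epsilon-c\beta\bar e+2W(A)\sqrt{\pi(A)}\,\epsilon\\
&\le6\Gamma\epsilon-c\beta\bar e.
\end{aligned}$$

Substituting $R=k+Be$ in the equality in (8), we obtain

$$\ell\le9\Gamma\epsilon+\big(1-\beta W(A)+\beta c\big)(-\bar e).$$

The factor multiplying $-\bar e$ lies in $[0,2]$. By (13), $\ell\le17\Gamma\epsilon$. **q.e.d.**

### 3.4 On the Role of Reversibility

We prove Theorem 1(c) with a chain that climbs to a random height and then descends.

Fix $N\ge4$, and let $H=4^N$. For $0\le j\le N$, level $j$ consists of the states $(j,i,+)$ and $(j,i,-)$ with $1\le i\le n_j=2^{N-j}$. Within a level, $i$ increases by one in the $+$ states and decreases by one in the $-$ states. The remaining transitions are as follows.

- From $(j,n_j,+)$ with $j<N$, move to $(j+1,1,+)$ or $(j,n_j,-)$ with equal probability.
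- From $(N,1,+)$, move to $(N,1,-)$.
- From $(j,1,-)$ with $j>0$, move to $(j-1,n_{j-1},-)$.
- From $(0,1,-)$, move to $(0,1,+)$ and begin a new cycle.

The chain is irreducible. A cycle lasts less than $2^{N+2}$ steps. It visits each state of level $j$ once with probability $2^{-j}$, and otherwise not at all. Its mean length is $2\sum_j2^{N-2j}$, so level $j$ has stationary mass between $4^{-j}/2$ and $4^{-j}$, divided equally among its states.

Suppose that the lowest level meeting a set $A$ is $j$. Then $\pi(A)\le\frac43\,4^{-j}$. From any state, the mean time to reach $A$ is at most $2^{N+2}(1+2^j)\le2^{N+j+3}$. Thus $W(A)\le(1-\pi(A))2^{N+j+3}$, and

$$\Gamma\le10\cdot2^N.\tag{14}$$

Define the height $v(j,i,\pm)=j+i/n_j$. Then $\|v\|^2\le\sum_j4^{-j}(j+1)^2<4$. A step from level $j$ changes $v$ by at most $2/n_j$. Also, $Pv-v=1/n_j$ at every $+$ state of a level $j<N$. Consequently,

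$$E[(v(x_1)-v(x_0))^2]\le4(N+1)4^{-N},\qquad \|Pv-v\|^2\ge\tfrac14N4^{-N}.$$

Put $Q=v-\bar v$ and $g=BQ=\beta Q+\alpha(v-Pv)$. The preceding estimates and (2) give

$$0\le\langle Q,g\rangle\le4N4^{-N},\qquad \|g\|\ge\tfrac14\sqrt N\,2^{-N}.$$

Let $G=0$ on level $N$ and $G=-2$ elsewhere. Since $Q\ge G$, we have $Q^*=J^*=Q$. Take the two basis functions

$$1\qquad\text{and}\qquad Q-\frac{\langle Q,g\rangle}{\|g\|^2}\,g.$$

Then $\epsilon\le\langle Q,g\rangle/\|g\|\le16\sqrt N\,2^{-N}$. Both basis functions are orthogonal to $g=F0$, so $u=0$.

The greedy rule therefore stops on reaching level $N$, where $Q\ge N-1$. The mean time to do so is at most $8H$. By (7) and Jensen's inequality,

$$\ell\ge(N-1)\alpha^{8H}\ge(N-1)\exp(-9).$$

Hence $L^*\ge c_1\sqrt N\,2^N$ for an absolute $c_1>0$. The function $z\sqrt{\log(2H/z)}$ increases on $(0,H]$, so (14) gives $\Gamma\sqrt{\log(2H/\Gamma)}\le10\sqrt N\,2^N$. Both assertions of part (c) follow. **q.e.d.**

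## 4 Processes with a Finite Correlation Time

### 4.1 Assumption and Main Result

Let $\rho_n=\sup\{\langle f,P^nf\rangle\mid\bar f=0,\ \|f\|=1\}$ be the largest autocorrelation at lag $n$. Define the *correlation time*

$$m=\inf_{n\ge1}\frac n{1-\rho_n}.$$

For a reversible process, $m$ is at most the reciprocal of the spectral gap. If $x_0$ and $x_n$ are independent, then $m\le n$.

**Assumption 2** *The correlation time is finite.*

**Theorem 2** *Under Assumptions 1 and 2:*

*(a) If $1\in S$, then $L(S)\le\sqrt{mH}+\sqrt{(m+1)H}$.*

*(b) If $\theta=\|1-\Pi1\|>0$, then $\theta^3H/(m+1)\le L(S)\le2H$.*

*Under Assumption 1 alone:*

*(c) If $\pi$ is nonatomic and $S$ consists of the constants, there are bounded rewards for which*

$$\|u-Q^*\|=\frac{1+\beta}2\sqrt H\,\epsilon>0.$$

For a fixed process and basis, parts (a) and (b) show that $L(S)=o(H)$ if and only if $1\in S$. The coefficient in (c) is within a factor $\sqrt2$ of $1/\sqrt{1-\alpha^2}$, even if successive states are independent.

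### 4.2 Preliminaries

**Lemma 6** *Under Assumption 2, let $f,h\in L_2(\pi)$ be nonnegative. If $f\le h+Pf$ or $f\le h+P^*f$, then $\mathrm{Var}(f)\le m\|h\|\|f\|$.*

**Proof:** In the first case, iteration gives $f\le\sum_{t<n}P^th+P^nf$. Taking the inner product with $f$ yields

$$\|f\|^2\le n\|h\|\|f\|+\bar f^{\,2}+\rho_n\mathrm{Var}(f).$$

Rearrange and optimize over $n$. The same argument applies to $P^*$. **q.e.d.**

### 4.3 Proof of Theorem 2

For (a), Lemma 6 and (3) give $\mathrm{Var}(\mu_A)\le mH$ for every $A$. Put $a=\|R\|-\epsilon$. By (6), $a^2+\|e\|^2/H\le\epsilon^2$. Using $\bar R=0$ in (8), and then the Cauchy–Schwarz inequality,

$$\ell\le\sqrt{mH}\,(\epsilon+a)+\|e\|\le\sqrt{mH}\,\epsilon+\sqrt{mH+H}\,\epsilon.$$

For (b), the upper bound was noted after Lemma 3. For the lower bound, take $g=-(1-\Pi1)/\theta$ and $G=-\eta$, with $\eta>0$. Then $\|g\|=1$, $\bar g=-\theta$, and $F0=g$ is orthogonal to $S$. Thus $u=0$, the greedy rule never stops, and

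$$\ell\ge H\theta-\eta.$$

To bound $\epsilon$, let $Q_0$ and $J_0=Q_0^+$ be the optimal functions when $G$ is replaced by zero. This replacement changes the reward of any stopping time by at most $\eta$, so $\epsilon\le\|Q_0\|+\eta$. Since $J_0\le|g|+PJ_0$, Lemma 6 gives

$$\mathrm{Var}(J_0)\le m\|J_0\|.$$

The nonnegative function $J_0-Q_0$ is at most $|g|$, is supported on $Z=\{J_0=0\}$, and has mean $\theta+\beta\bar J_0\ge\theta$. The Cauchy–Schwarz inequality gives $\pi(Z)\ge\theta^2$. It also gives $\bar J_0^{\,2}\le(1-\pi(Z))\|J_0\|^2$, so

$$\mathrm{Var}(J_0)\ge\theta^2\|J_0\|^2.$$

Hence $\|J_0\|\le m/\theta^2$ and $\|Q_0\|\le1+\|J_0\|\le(m+1)/\theta^2$. Letting $\eta\to0$ proves (b).

For (c), choose $A$ with $p=\pi(A)=\beta/(1+\beta)$. Let $G=1_A-1_{A^c}$ and $g=BG$, so that $Q^*=G$. The function $F0=G+\alpha P1_{A^c}$ has mean $p-\beta(1-p)=0$. Thus $u=0$ and $\|u-Q^*\|=1$, whereas $\epsilon=2\sqrt{p(1-p)}=2\sqrt\beta/(1+\beta)$. **q.e.d.**

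## 5 Moving-Window Derivatives

The lower bound in Theorem 1 uses a single basis function and a running reward. For moving windows, we show that neither feature is responsible for the loss.

### 5.1 Formulation and Main Result

Let the real random variables $\xi_t$ be independent, with a common continuous distribution, and let

$$x_t=(\xi_{t-n+1},\ldots,\xi_t).$$

The state in the case study of Tsitsiklis and Van Roy is a one-to-one function of such a window of daily returns, with $n=100$. Define

$$\Lambda=\frac{\sqrt{\alpha^n(1-\alpha^n)}}{1-\alpha^2}.$$

If $n\le H/2$, then $\alpha^n\ge1/2$ and $1-\alpha^n\ge n\beta/2$, so $\Lambda\ge\sqrt{nH}/4$.

**Theorem 3** *For the moving-window process:*

*(a) Every finite-dimensional $S$ containing the constants satisfies*

$$\Lambda\le L(S)\le\sqrt{nH}+\sqrt{(n+1)H}.$$

*(b) If $n\ge2$, then for each $\Lambda'<\Lambda$ there is a problem with $g=0$, a bounded $G\ge0$, and two basis functions, one of them constant, for which $\ell>\Lambda'\epsilon$.*

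*(c) For every finite-dimensional $S$, there are bounded rewards with $\epsilon\le1/\sqrt H$ for which the greedy rule of every $v\in S$ loses at least $1/4$.*

Part (c) shows that no method of selecting weights can have a coefficient below $\sqrt H/4$. For a fixed window, Q-learning with a constant basis function therefore has the best possible order in $H$.

In the case study, $\alpha=\exp(-0.0004)$, and part (a) gives

$$242\le L(S)\le1003.$$

The upper bound applies to the payoff and basis used there. The lower bound applies to the same process and basis with other rewards.

### 5.2 Proof of Theorem 3

After a change of coordinates, we may assume that $\xi_t$ is uniform on $[0,1]$. We use the following form of the Riemann–Lebesgue lemma. If $\varphi$ is bounded, has period one in each coordinate, and has mean zero, then $\varphi(jx)$ converges weakly to zero in $L_2$ of the unit cube as $j\to\infty$.

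*Part (a).* The upper bound follows from Theorem 2, since $m\le n$.

For a positive integer $j$, let $A_j$ contain the windows in which some coordinate $\xi$ has $j\xi\bmod1<\beta$. Then $\mathrm{Prob}[\tau_{A_j}>t]=\alpha^{n+t}$. Thus, for every $j$,

$$p=\pi(A_j)=1-\alpha^n,\qquad W(A_j)=\frac{\alpha^n}{1-\alpha^2},\qquad W(A_j)\sqrt{\frac p{1-p}}=\Lambda.$$

Use the rewards (10) with $A=A_j$ and a fixed $\eta>0$, and index the resulting objects by $j$. By (11), $(F_j0)(x)=\varphi(jx)$ for one bounded periodic function $\varphi$ of mean zero. Since $S$ is finite-dimensional, $\|\Pi F_j0\|\to0$. The contraction property gives

$$\|u_j\|\le H\|\Pi F_j0\|\to0.$$

Outside $A_j$, the greedy rule stops only if $u_j\le-\eta$. Hence $q_j=\pi(\tilde A_j\setminus A_j)\le\|u_j\|^2/\eta^2\to0$. By (7) and a union bound,

$$\ell_j\ge\sum_{t\ge0}\alpha^t\big(\mathrm{Prob}[\tau_{A_j}>t]-(t+1)q_j\big)=W(A_j)-H^2q_j.$$

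The bound (12) holds for every $j$. Let $j\to\infty$ and then $\eta\to0$.

*Part (b).* Let $A=A_1$, and let $b$ be as in (10). For $z\ge0$, take

$$g=0,\qquad G=B^{-1}(1_{A^c}+z1_A)\ge0.$$

Since $\alpha PG\le G$, we have $J^*=G$ and $Q^*=\alpha PG$. Define

$$w=(1+\eta)1_{A^c}-b1_A,\qquad v=Q^*+w=G+\eta1_{A^c}-(z+b)1_A.$$

The greedy rule of $v$ stops on $A$. Its residual $r=v-Fv=w-\alpha\eta P1_{A^c}$ has mean zero.

We choose $z$ so that $\langle v,r\rangle=0$. This inner product is affine in $z$, with coefficients continuous in $\eta$. At $\eta=0$, we have $r=w=(p-1_A)/p$, and

$$\langle v,r\rangle=\frac{1-p}p-\frac{z-1}p\sum_{t\ge1}\alpha^t\,\mathrm{Cov}\big(1_A(x_0),1_A(x_t)\big).$$

The covariances equal $\alpha^{n+\min\{t,n\}}-\alpha^{2n}$. They are nonnegative, and the first is positive because $n\ge2$. There is therefore a root $z>1$, and such a root persists for small $\eta>0$.

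With this $z$ and $S=\mathrm{span}\{1,v\}$, we have $u=v$. By (7), $\ell=W(A)$, while $\epsilon\le\|w\|\to\sqrt{(1-p)/p}$ as $\eta\to0$.

*Part (c).* Let $M$ contain the windows whose last coordinate $\xi$ is below $\beta$. On $M$, let $s_j=1$ if $(j\xi/\beta)\bmod1<1/2$, and let $s_j=-1$ otherwise. Set $s_j=0$ outside $M$. Take

$$G=-1_{M^c},\qquad g=s_j-\alpha P\max\{G,s_j\}.$$

Then $Q^*=s_j$ and $\epsilon\le\sqrt\beta$. In (7), continuing costs one where $s_j=-1$, and stopping costs one everywhere else.

Let $\sigma=\tau_M$. For a set $D$, put

$$Y_D=\alpha^\sigma\big(1\{\tau_D=\sigma\}-1\{\tau_D>\sigma\}\big).$$

Counting only costs incurred up to time $\sigma$, we obtain

$$\overline{J^*}-V(D)\ge\tfrac12E[\alpha^\sigma]+\tfrac12E[Y_Ds_j(x_\sigma)].\tag{15}$$

The first term equals $1/(2(1+\alpha))>1/4$. Since $\xi_\sigma/\beta$ is uniform, the second tends to zero as $j\to\infty$, for each fixed $D$.

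It remains to make this convergence uniform over the sets $\{G\ge v\}$ with $v\in S$. These sets do not depend on $j$. They are nonnegativity sets of a finite-dimensional function space, so they form a Vapnik–Chervonenkis class and are totally bounded for the distance $\pi(D\triangle D')$ (Dudley, 1978). Moreover,

$$E|Y_D-Y_{D'}|\le2\sum_{t\ge0}\alpha^t\,\mathrm{Prob}[x_t\in D\triangle D']=2H\pi(D\triangle D').$$

The convergence is therefore uniform. For large $j$, the right side of (15) is at least $1/4$ for all these sets. **q.e.d.**

## 6 Random Walks

The correlation time does not by itself determine $L^*$. We illustrate this with the simple random walk on the torus $(\mathbb Z/n\mathbb Z)^d$, whose relaxation time has order $n^2$ in every fixed dimension. In this section, constants depend only on $d$, and $\asymp$ denotes equality up to such constants.

**Theorem 4** *For this walk, with $n\ge4$ and $H\ge n^2$,*

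$$L^*\asymp\begin{cases}n^2,&d\le4,\\[4pt] n^2\left(\dfrac{\min\{H,n^d\}}{n^2}\right)^{\frac{d-4}{2d-4}},&d\ge5.\end{cases}$$

**Proof:** The walk is reversible, so it suffices to estimate $\Gamma$. Let $D=\max\{d,4\}$ and $H'=\min\{H,n^d\}$. We use the standard Sobolev inequality on the discrete torus (see Saloff-Coste, 1997):

$$\|f-\bar f\|_{L_{2D/(D-2)}(\pi)}^2\le Cn^2E[(f(x_1)-f(x_0))^2].\tag{16}$$

For $d<4$, it follows from the four-dimensional inequality by adding unused coordinates.

Let $p=\pi(A)\in(0,1)$ and $W=W(A)$, and apply (16) to $\mu_A$. Since $\mathcal E(\mu_A)=W$ and $\alpha\ge1/2$, the right side is at most $Cn^2W$. Since $\mu_A$ vanishes on $A$, the left side is at least $W^2p^{(D-2)/D}$. It is also at least $\mathrm{Var}(\mu_A)\ge W^2p/(1-p)$. Hence

$$Wp^{(D-2)/D}\le Cn^2,\qquad \frac{Wp}{1-p}\le Cn^2.$$

By the second inequality, sets with $p\ge1/2$ contribute at most $Cn^2$ to $\Gamma$. If $d\le4$, the first gives the same conclusion for $p<1/2$. If $d\ge5$, the first inequality, $p\ge n^{-d}$ and $W\le H$ give $W\le CH'$. Using the first inequality again,

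$$W\sqrt p\le Cn^2(W/n^2)^{\frac{d-4}{2d-4}}\le Cn^2(H'/n^2)^{\frac{d-4}{2d-4}}.$$

For the lower bound, let $A$ be a cube of side $r$, with $1\le r\le n/4$. The function $f(x)=\min\{1,\mathrm{dist}_\infty(x,A)/r\}$ vanishes on $A$ and equals one outside a cube of side $3r$. Thus $\bar f\ge1/4$ and $\mathcal E_0(f)\le\beta+Cr^{d-2}n^{-d}$. Lemma 5(a) gives

$$\Gamma\ge c\,(r/n)^{d/2}\min\{H,n^dr^{2-d}\}.$$

Take $r=\lfloor n/4\rfloor$ if $d\le4$, and $r\asymp(n^d/H')^{1/(d-2)}$ if $d\ge5$. **q.e.d.**

## 7 Conclusion

When the basis contains the constant function, the worst-case loss of Q-learning is governed by the hitting times of the underlying process. For processes with a finite correlation time, including that one function reduces the coefficient from order $H$ to at most order $\sqrt H$, with no change to the algorithm. The lower bounds are worst cases over rewards, and a particular payoff may behave better. We have not treated the error from a finite simulation, for which see Bhandari, Russo and Singal (2018).

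Several ingredients come from earlier work. Lemma 2 refines the contraction argument of Tsitsiklis and Van Roy (1997), and its consequence $L(S)=O(H)$ is due to Van Roy (2010). The inequality in (8) is a stopping version of the bound by average Bellman errors in Xie and Jiang (2020). Van Roy (2006) used a residual of mean zero to improve loss bounds for state aggregation. The pairing of a residual with an occupation density is familiar from off-policy evaluation (Uehara, Huang and Jiang, 2020). Mou, Pananjady and Wainwright (2023) obtained instance-dependent approximation factors for linear fixed-point equations, where no stopping decision is made.

Lemma 5(a) is the classical extremal principle for mean hitting times (Aldous and Fill, 2002). Our use of level sets follows the method of capacitary inequalities (Maz'ya, 1985). Aldous (1982) related mixing times to hitting times weighted by the measure of the target set. The functional that governs the loss weights a small target by the square root of its measure, which accounts for the role of dimension four in Theorem 4.

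## References

Aldous, D. J. (1982) "Some Inequalities for Reversible Markov Chains," *Journal of the London Mathematical Society*, 25:564–576.

Aldous, D. J. & Fill, J. A. (2002) *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph.

Bhandari, J., Russo, D. & Singal, R. (2018) "A Finite Time Analysis of Temporal Difference Learning with Linear Function Approximation," arXiv:1806.02450.

Dudley, R. M. (1978) "Central Limit Theorems for Empirical Measures," *Annals of Probability*, 6:899–929.

Maz'ya, V. G. (1985) *Sobolev Spaces*, Springer-Verlag, Berlin.

Mou, W., Pananjady, A. & Wainwright, M. J. (2023) "Optimal Oracle Inequalities for Projected Fixed-Point Equations, with Applications to Policy Evaluation," *Mathematics of Operations Research*, 48.

Saloff-Coste, L. (1997) "Lectures on Finite Markov Chains," in *Lectures on Probability Theory and Statistics*, Lecture Notes in Mathematics 1665, Springer-Verlag, Berlin.

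Tsitsiklis, J. N. & Van Roy, B. (1997) "Optimal Stopping of Markov Processes: Hilbert Space Theory, Approximation Algorithms, and an Application to Pricing High-Dimensional Financial Derivatives," Report LIDS-P-2389, MIT. Journal version: *IEEE Transactions on Automatic Control*, 44:1840–1851, 1999.

Tsitsiklis, J. N. & Van Roy, B. (2002) "On Average Versus Discounted Reward Temporal-Difference Learning," *Machine Learning*, 49:179–191.

Uehara, M., Huang, J. & Jiang, N. (2020) "Minimax Weight and Q-Function Learning for Off-Policy Evaluation," *International Conference on Machine Learning*.

Van Roy, B. (2006) "Performance Loss Bounds for Approximate Value Iteration with State Aggregation," *Mathematics of Operations Research*, 31:234–244.

Van Roy, B. (2010) "On Regression-Based Stopping Times," *Discrete Event Dynamic Systems*, 20:307–324.

Xie, T. & Jiang, N. (2020) "Q* Approximation Schemes for Batch Reinforcement Learning: A Theoretical Comparison," *Conference on Uncertainty in Artificial Intelligence*.
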